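# From Expected to Worst-Case Pattern Redundancy for Every Class of I.I.D. Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A class of i.i.d. sources can have logarithmic expected redundancy and infinite worst-case redundancy. We show that this cannot happen for patterns. From any family of pattern codes we obtain a code whose redundancy on every length-$n$ pattern, against every discrete i.i.d. source, is at most a constant plus a fixed weighted average of the given codes' expected redundancies for that source at greater lengths. The decay rate of the weights is optimal. It follows that for every class of such sources, worst-case and expected pattern redundancy have the same upper growth exponent. When unbounded, they have the same order if either has regularly varying order, and they are asymptotically equal if either varies slowly. If either is $d\log n+O(1)$, so is the other. As an application, both are $\Theta(n^{1/(\gamma+2)})$ for the class of sources whose $i$th largest probability is at most $i^{-\gamma}$, for each $\gamma\ge1$.**

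## I. Introduction

An encoder that knows the distribution $P$ of its input can describe an outcome $x$ with about $\log\frac1{P(x)}$ nats (all logarithms are natural). An encoder that knows only a class $\mathcal P$ containing $P$ must commit to one distribution $Q$, and it pays $\log\frac{P(x)}{Q(x)}$ more. Averaging or maximizing this excess over $x$ gives the *expected* and the *worst-case redundancy*,

$$\overline R(\mathcal P)=\min_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad \hat R(\mathcal P)=\min_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)}.$$

These are also the optimal expected and worst-case regrets in prediction under log loss.

The first quantity is a channel capacity, so it can be studied through mutual information. The second gives the more useful guarantee, since it applies to every outcome, however that outcome was produced. It is therefore natural to ask when the two agree.

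For all i.i.d. sources on a fixed alphabet of size $k$, both equal $\frac{k-1}2\log n+O(1)$ at block length $n$; see, e.g., [2]. On infinite alphabets the first can be finite while the second is infinite [1], [3].

Large alphabets are often handled through *patterns* [4]. The pattern of a sequence numbers its symbols in order of first occurrence, so that *banana* becomes $123232$. Let $P^n$ be the distribution of the pattern of $n$ independent samples from $P$. Let $\overline R_n(\mathcal P)$ and $\hat R_n(\mathcal P)$ be the two redundancies of $\{P^n:P\in\mathcal P\}$.

For the class of all discrete distributions, Orlitsky, Santhanam and Zhang [4] placed $\hat R_n$ between orders $n^{1/3}$ and $n^{1/2}$. After work by Shamir [5] and Garivier [6], Acharya, Das and Orlitsky [7] proved

$$\Omega(n^{1/3})\le\overline R_n\le O(n^{1/3}\log^2n).\tag{1}$$

Because the two redundancies can be far apart in general, (1) did not settle the worst case. Acharya, Das, Jafarpour, Orlitsky and Suresh [1] gave a separate argument, based on pointwise estimates of profile probabilities, and obtained $\hat R_n=O(n^{1/3}\log^4n)$.

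The two exponents thus coincide for this one class. We show that they coincide for every class, by reducing worst-case pattern compression to expected pattern compression.

## II. Results

A *source* is a distribution on a countable alphabet, sampled independently. Our main result involves no class and treats each source individually.

**Theorem 1.** *Let $c=2^{27}$, and for each $m$ let $Q_m$ be any distribution on patterns of length $m$. For every $n$ there is a distribution $Q_n^*$ on patterns of length $n$ such that, for every source $P$ and every length-$n$ pattern $\psi$ with $P^n(\psi)>0$,*

$$\log\frac{P^n(\psi)}{Q_n^*(\psi)}\le4+\sum_{j\ge1}2^{-j}D\big(P^{c4^jn}\,\big\|\,Q_{c4^jn}\big).$$

The weights sum to one, and there is no dependence on the alphabet. Choosing each $Q_m$ to be optimal for a class gives, for every class,

$$\overline R_n\le\hat R_n\le4+\sum_{j\ge1}2^{-j}\,\overline R_{c4^jn}.\tag{2}$$

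For example, (1) and (2) immediately give the main bound of [1], with a smaller power of the logarithm.

A positive measurable function $f$ is *regularly varying* with index $\alpha$ if $f(sx)/f(x)\to s^\alpha$ as $x\to\infty$, for each $s>0$. It is *slowly varying* if $\alpha=0$. The functions $x^\alpha(\log x)^\kappa$ are examples.

**Corollary 2.** *The following hold for every class of sources.*

*(a)* $\displaystyle\limsup_{n\to\infty}\frac{\log(1+\hat R_n)}{\log n}=\limsup_{n\to\infty}\frac{\log(1+\overline R_n)}{\log n}$.

*(b) If $f\to\infty$ is regularly varying, then $\hat R_n=\Theta(f(n))$ if and only if $\overline R_n=\Theta(f(n))$.*

*(c) If $f\to\infty$ is slowly varying, then $\hat R_n\sim f(n)$ if and only if $\overline R_n\sim f(n)$.*

*(d) For $d\ge0$, $\hat R_n=d\log n+O(1)$ if and only if $\overline R_n=d\log n+O(1)$.*

The common rate has an operational meaning. Let $M_n$ be the largest number of sources in the class that can be told apart from a length-$n$ pattern, with error probability at most $1/4$ under each. Redundancy bounds the number of distinguishable sources from above [7]. We prove a converse for every class.

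**Theorem 3.** *There is an absolute constant $C$ such that for every class, every $n$, and every integer $t\ge C$,*

$$\overline R_n\le(1+C/t)\log M_{4tn}+C.$$

*Moreover, in parts (b) and (c) of Corollary 2, both conditions are equivalent to the same condition on $\log M_n$.*

We give two applications. The first is the familiar parametric bound, without any smoothness or envelope assumption.

**Corollary 4.** *If a class can be covered by $O(\varepsilon^{-d})$ Hellinger balls of radius $\varepsilon$ as $\varepsilon\to0$, then $\hat R_n\le\frac d2\log n+O(1)$.*

**Theorem 5.** *Fix $\gamma\ge1$. For the class of sources whose $i$th largest probability is at most $i^{-\gamma}$ for all $i$, both $\overline R_n$ and $\hat R_n$ are $\Theta(n^{1/(\gamma+2)})$.*

For $\gamma=1$ this class contains every source, so the logarithmic factors in [1], [7] are unnecessary.

Finally, the use of longer blocks in (2) cannot be avoided.

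**Proposition 6.** *For each integer $\ell\ge1$ and all sufficiently large $n$, some class has $\overline R_m\le\min(m/n,\ell)$ for all $m$, and $\hat R_n\ge\sqrt\ell/8-1$. Hence (2) fails if the weights $2^{-j}$ are replaced by $o(2^{-j})$, whatever constants replace $4$ and $c$.*

We have not optimized the constants, and we make no claim about the cost of computing $Q_n^*$.

Earlier general bounds on worst-case redundancy, such as [8], [9], use uniform covers of the log-likelihoods. Expected redundancy does not control such covers. Closest in spirit to our work is Mourtada's characterization of both redundancies, up to constant factors, for arbitrary subsets of the Gaussian location model [10]. Han and Shiragur [11] apply chaining to profile maximum likelihood, with covers obtained from labeled distributions.

Our proof draws on several known techniques. We derive hypercontractivity by Gross's method [12]; see [13] for the reverse form. Poisson measures are known to satisfy inequalities of this kind on restricted sets of functions [14], [15], and we use an entropy inequality of Wu [16]. Reverse hypercontractivity was applied to coding converses in [17]. Geometric noise has been added to profiles for privacy [18]. Chaining with mutual information appears in [19], [20].

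Section III collects preliminaries, Section IV proves Theorem 1, and Section V proves the remaining results.

## III. Preliminaries

### A. Redundancy and Information

Shtarkov [21] showed that $\hat R(\mathcal P)=\log\sum_x\sup_{P\in\mathcal P}P(x)$. The next class, taken from [1], shows that Theorem 1 is false for labeled sequences.

**Example 7.** Let $P_j$ put mass $1-1/j$ on the symbol $1$ and mass $1/j$ on the symbol $j$, for $j\ge1$. The Shtarkov sum is infinite at every length. Now mix the length-$n$ sequence distributions with weights $6/(\pi^2j^2)$. Relative to $P_j$, this mixture loses at most $1$ on the all-ones sequence and at most $1+2\log j$ on any other. Its expected loss is therefore at most $1+2\min(1,n/j)\log j=O(\log n)$, uniformly in $j$.

Let $U$ be a random index with finitely many values, and let $X\sim P_U$. Then $I(U;X)\le\mathbb E\,D(P_U\|Q)$ for every $Q$. On a finite outcome space, the supremum of $I(U;X)$ over such $U$ equals the expected redundancy [22].

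The Rényi divergence of order $\beta$ is

$$D_\beta(P\|P')=\frac1{\beta-1}\log\sum_xP(x)^\beta P'(x)^{1-\beta}.$$

We use $D\le D_2$ and two consequences of Jensen's inequality. For every distribution $\mu$ and every $\beta>1$,

$$\mathbb E_\mu\log\frac P{P'}\le\frac{D(\mu\|P)}{\beta-1}+D_\beta(P\|P'),\tag{3}$$

$$D_{1/2}(P\|P')\le D(\mu\|P)+D(\mu\|P').\tag{4}$$

For positive $f$, let $\|f\|_{q,P}=(\mathbb E_Pf^q)^{1/q}$, extended to $q=0$ by continuity. Let $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef$.

### B. Patterns and Profiles

Let $x=(x_a)$ list the number of occurrences of each symbol $a$ in a sequence. The *profile* $\varphi(x)$ is the vector with entries $\varphi_k=|\{a:x_a=k\}|$ for $k\ge1$. There are at most $2^m$ profiles of length $m$.

Under every source, patterns with the same profile are equally likely [4]. Patterns and profiles therefore have the same mutual information with a random source. They also have the same Shtarkov sums, even when the sources are given weights. Since a pattern determines the patterns of its prefixes, these quantities are nondecreasing in the length.

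### C. Poisson Sampling and Noisy Profiles

If the number of samples is Poisson with mean $m$, the counts are independent Poisson variables with means $mP(a)$. Write $P^{\mathrm{poi}(m)}$ for the distribution of their profile.

Let $\xi_1,\xi_2,\ldots$ be independent integers with

$$\Pr(\xi_k=i)\propto(k+1)^{-2|i|},\qquad i\in\mathbb Z.$$

Almost surely, $\xi=(\xi_k)$ belongs to the countable set $\mathcal Z$ of finitely supported integer sequences. Its entropy $H(\xi)=\sum_kO(k^{-2}\log(k+1))$ is a finite constant, and

$$\Pr(\xi=0)=\prod_{m\ge2}\frac{m^2-1}{m^2+1}=\frac\pi{\sinh\pi}>\frac14.$$

The *noisy profile* is $\varphi+\xi$, where $\varphi\sim P^{\mathrm{poi}(n)}$ is independent of $\xi$. Its distribution $\tilde P_n$ is positive on all of $\mathcal Z$.

For a random source $U$ with finitely many values, let $I_m(U)$ be its mutual information with the profile of $m$ samples drawn from it. Define $I_m^{\mathrm{poi}}(U)$ in the same way under Poisson sampling.

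**Lemma 8.** *The quantity $I_m^{\mathrm{poi}}(U)$ is nondecreasing in $m$, and*

$$I_m^{\mathrm{poi}}(U)\le I_{2m}(U)+1,\qquad I_m(U)\le I_{2m}^{\mathrm{poi}}(U)+2.\tag{5}$$

*For every finite class and all weights $w(P)\ge0$,*

$$\sum_\psi\max_Pw(P)P^n(\psi)\le8\sum_{z\in\mathcal Z}\max_Pw(P)\tilde P_n(z).\tag{6}$$

*Proof:* Let $K_m$ be Poisson with mean $m$. The length is independent of $U$ and is determined by the profile, so $I_m^{\mathrm{poi}}=\mathbb E\,I_{K_m}$. Also, $I_k$ is nondecreasing and at most $k$. Monotonicity follows, and so does (5), because Chebyshev's inequality gives

$$\mathbb E[K_m\mathbf 1\{K_m>2m\}]=m\Pr(K_m\ge2m)\le1,\qquad m\Pr(K_{2m}<m)\le2.$$

For (6), use $\tilde P_n(\varphi)\ge\frac14P^{\mathrm{poi}(n)}(\varphi)$, the monotonicity of weighted Shtarkov sums in the length, and $\Pr(K_n\ge n)\ge\frac12$. ∎

## IV. Proof

### A. Overview

In Example 7, each source has its own rare symbol, and one occurrence of that symbol changes a likelihood ratio by an unbounded factor. A profile records rare symbols only through the counts $\varphi_k$. The noise $\xi$ masks a unit change in these counts, and by (6) it costs only a constant.

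This masking makes subsampling hypercontractive. As a result, two sources that are hard to distinguish from $tn$ samples have noisy profiles that are close, in Rényi divergence of high order, at $n$ samples.

We then draw a noisy profile from the Shtarkov distribution and take the source that fits it best. We replace this source by a succession of posterior samples, based on shorter and shorter blocks. The Rényi bound limits the likelihood lost at each replacement, and the likelihood of the last source is bounded by a mutual information.

### B. Details

The following comparison is proved in Section IV-C. Let $c_0=2^{20}$.

**Theorem 9.** *For all sources $P,P'$, all $n$, and all $\beta\ge2$ and $t\ge c_0\beta$,*

$$D_\beta(\tilde P_n\|\tilde P_n')\le\frac{c_0\beta}t\,D_{1/2}\big(P^{\mathrm{poi}(tn)}\,\big\|\,P'^{\,\mathrm{poi}(tn)}\big).$$

In the next lemma, $Z$ need not be a sample from $U$. We write $\tilde U_n$ for the noisy-profile distribution of the source $U$.

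**Lemma 10.** *Let $U$ be a random source with finitely many values. Let $Z\in\mathcal Z$ have any joint distribution with $U$, and let $Q$ be its marginal. With $t_j=2^{26}4^j$,*

$$\mathbb E\log\frac{\tilde U_n(Z)}{Q(Z)}\le\sum_{j\ge1}2^{-j}I^{\mathrm{poi}}_{t_jn}(U).$$

*Proof:* For any finitely valued random source $V$, let $Q_V$ be the conditional distribution of $Z$ given $V$, and put

$$G(V)=\mathbb E\log\frac{\tilde V_n(Z)}{Q(Z)}=I(V;Z)-\mathbb E\,D(Q_V\|\tilde V_n).\tag{7}$$

We may assume that $G(U)>-\infty$.

Fix $J$ and set $U_{J+1}=U$. For $j=J,\ldots,1$, perform the following two steps with fresh randomness.

1. Draw a profile $X_j$ from $U_{j+1}^{\mathrm{poi}(t_jn)}$.
2. Draw $U_j$ from the conditional distribution of $U_{j+1}$ given $X_j$ alone.

Each $U_j$ has the same distribution as $U$. Moreover, $Z-U_{j+1}-X_j-U_j$ is a Markov chain, and $U_j,U_{j+1}$ are independent and identically distributed given $X_j$.

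Let $G_j=G(U_j)$. Let $R_j=I^{\mathrm{poi}}_{t_jn}(U)$ for $j\le J$, and $R_{J+1}=H(U)$. Then $R_1\le\cdots\le R_{J+1}$. By (7) and data processing, for $j\le J$,

$$G_j\le I(U_j;Z)\le I(U_j;U_{j+1})\le R_j.\tag{8}$$

Also $I(U_{J+1};Z)\le R_{J+1}$.

Apply (4) with $\mu$ equal to the conditional distribution of $X_j$ given $(U_j,U_{j+1})$, and average. By symmetry and the Markov property,

$$\begin{aligned}\mathbb E\,D_{1/2}\big(U_{j+1}^{\mathrm{poi}(t_jn)}\big\|U_j^{\mathrm{poi}(t_jn)}\big)&\le I(X_j;U_j\mid U_{j+1})+I(X_j;U_{j+1}\mid U_j)\\&=2\big(R_j-I(U_j;U_{j+1})\big).\end{aligned}\tag{9}$$

Given $(U_j,U_{j+1})$, the distribution of $Z$ is $Q_{U_{j+1}}$. Apply (3) to this distribution with $\beta=1+2^{j+2}$, which satisfies $t_j\ge c_0\beta$. Then (7), Theorem 9 and (9) give

$$G_{j+1}-G_j\le\frac{I(U_{j+1};Z)-G_{j+1}}{\beta-1}+\frac{2c_0\beta}{t_j}\big(R_j-I(U_j;U_{j+1})\big).$$

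In particular, all $G_j$ are finite, by downward induction. Both $1/(\beta-1)$ and $2c_0\beta/t_j$ are at most $\eta_j=2^{-j-2}$. Using (8),

$$G_{j+1}-G_j\le\eta_j(R_{j+1}-G_{j+1})+\eta_j(R_j-G_j).$$

Since $R_j\le R_{j+1}$, this rearranges to

$$(1+\eta_j)(G_{j+1}-R_1)\le(1-\eta_j)(G_j-R_1)+2\eta_j(R_{j+1}-R_1).$$

Taking positive parts,

$$(G_{j+1}-R_1)^+\le(G_j-R_1)^++2^{-j-1}(R_{j+1}-R_1).$$

By (8), $G_1\le R_1$. Summing over $j$ therefore gives

$$G(U)\le R_1+\sum_{j=2}^J2^{-j}(R_j-R_1)+2^{-J-1}H(U).$$

Letting $J\to\infty$ proves the lemma. ∎

*Proof of Theorem 1:* Let $r(P)$ denote the series in the statement. We show that

$$\sum_\psi\sup_Pe^{-r(P)}P^n(\psi)\le8e<e^4.\tag{10}$$

We can then take $Q_n^*$ proportional to the summand. If the summand vanishes identically, the theorem is trivial.

There are finitely many patterns of length $n$. It thus suffices to prove (10) when $P$ ranges over a finite nonempty class on which $r$ is finite. Put

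$$S=\sum_z\max_Pe^{-r(P)}\tilde P_n(z),\qquad Q(z)=\frac1S\max_Pe^{-r(P)}\tilde P_n(z).$$

Draw $Z\sim Q$, and let $U$ be a source attaining the maximum at $Z$. Then $\log(\tilde U_n(Z)/Q(Z))=\log S+r(U)$. By Lemma 10 and (5),

$$\log S+\mathbb E\,r(U)\le1+\sum_{j\ge1}2^{-j}I_{c4^jn}(U)\le1+\mathbb E\,r(U),$$

where the last step uses $I_m(U)\le\mathbb E\,D(U^m\|Q_m)$. Hence $S\le e$, and (6) gives (10). ∎

### C. Proof of Theorem 9

Let $f:\mathcal Z\to(0,\infty)$ be bounded above and bounded away from zero. For a count vector $x$ and $s\ge1$, keep each of the counted samples independently with probability $1/s$, and call the resulting count vector $Y$. Define

$$f_s(x)=\mathbb E\,f(\varphi(Y)+\xi).$$

This function depends only on the profile of $x$, and its definition involves no source. Let $e_a$ be the unit vector at the symbol $a$, and let $B=2^{16}$.

**Lemma 11.** *For all $s\ge2$, $x$ and $a$, we have $f_s(x+e_a)\le(1+B/s)f_s(x)$.*

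*Proof:* Changing one count from $k$ to $k'$ changes only the profile entries $\varphi_k$ and $\varphi_{k'}$, each by at most one. By the form of the noise, if $k,k'\le m$, this changes $f_1$ by a factor of at most $(m+1)^4$.

First take $s=2$ and $m=x_a+1$. Condition on the retained counts of all other symbols. Then $f_1$ is a function $g(k)$ of the retained count of $a$, and $\max g\le(m+1)^4\min g$ on $\{0,\ldots,m\}$.

For $k\le3m/4$, the ratio of the $\mathrm{Bin}(m,\frac12)$ and $\mathrm{Bin}(m-1,\frac12)$ probabilities of $k$ is $\frac m{2(m-k)}\le2$. By Hoeffding's inequality, the remaining values have $\mathrm{Bin}(m,\frac12)$ probability at most $e^{-m/8}$. Therefore

$$f_2(x+e_a)\le\big(2+(m+1)^4e^{-m/8}\big)f_2(x)\le2^{15}f_2(x).$$

For $s\ge2$, the function $f_s$ is obtained from $f_2$ by keeping each sample with probability $2/s$. The extra sample survives with probability $2/s$, which gives the claim. ∎

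Fix a source $P$ and let $\lambda_a=nP(a)$. Let $X^s$ have independent Poisson coordinates with means $s\lambda_a$. Wu's inequality [16] states that for bounded positive $F$,

$$\operatorname{Ent}F(X^s)\le s\sum_a\lambda_a\,\mathbb E\Big[F_a\log\frac{F_a}F-F_a+F\Big],\tag{11}$$

where $F=F(X^s)$ and $F_a=F(X^s+e_a)$ on the right.

**Lemma 12.** *Let $t\ge2$ and $\varepsilon=(B+2)/(B+t)$. For $q>1$,*

$$\|f_t\|_{q,\,P^{\mathrm{poi}(tn)}}\le\|f\|_{1+\varepsilon(q-1),\,\tilde P_n}.$$

*For every real $q<1$, the reverse inequality holds.*

*Proof:* For $2\le s\le t$, set

$$r=r(s)=1+(q-1)\frac{B+s}{B+t},\qquad F=f_s(X^s)^r,\qquad N(s)=\frac1r\log\mathbb EF.$$

The exponent $r$ vanishes for at most one $s$, and $N$ extends continuously to that point. Let

$$d_a=\log\frac{f_s(X^s+e_a)}{f_s(X^s)},\qquad\mathcal D=\sum_a\lambda_a\,\mathbb E\Big[F\int_0^{d_a}e^{rv}(1-e^{-v})\,dv\Big].$$

Differentiating the retention probability gives

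$$\partial_sf_s(x)=\frac1s\sum_ax_a\big(f_s(x-e_a)-f_s(x)\big).$$

For bounded $h$, we also have the Poisson identities

$$\frac d{ds}\mathbb E\,h(X^s)=\sum_a\lambda_a\mathbb E\big[h(X^s+e_a)-h(X^s)\big],\qquad\mathbb E\big[X_a^sh(X^s)\big]=s\lambda_a\mathbb E\,h(X^s+e_a).$$

Since $\sum_a\lambda_a=n$ and $\log f$ is bounded, differentiation under these sums is justified. With $r$ held fixed, the derivative of $\mathbb EF$ in $s$ is thus

$$\sum_a\lambda_a\,\mathbb E\Big[F\big(e^{rd_a}-1+re^{rd_a}(e^{-d_a}-1)\big)\Big]=-r(r-1)\mathcal D.$$

Including the variation of $r$, for which $r'=(r-1)/(B+s)$, we obtain for $r\ne0$

$$N'(s)=\frac{r-1}{\mathbb EF}\left(\frac{\operatorname{Ent}F}{r^2(B+s)}-\mathcal D\right).\tag{12}$$

Inequality (11) reads

$$\operatorname{Ent}F\le sr^2\sum_a\lambda_a\,\mathbb E\Big[F\int_0^{d_a}ve^{rv}\,dv\Big].$$

By Lemma 11, $d_a\le\log(1+B/s)$. For every $v\le\log(1+B/s)$, the numbers $v$ and $1-e^{-v}$ have the same sign, and $|v|\le(1+B/s)|1-e^{-v}|$. Hence $\operatorname{Ent}F\le r^2(B+s)\mathcal D$.

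By (12), $N$ is nonincreasing if $q>1$ and nondecreasing if $q<1$.

Finally, $f_2(X^2)$ is a conditional expectation of $f(Z)$, where $Z\sim\tilde P_n$. Jensen's inequality gives $N(2)\le\log\|f\|_{r(2),\tilde P_n}$ if $q>1$, and the reverse if $q<1$. Since $r(2)=1+\varepsilon(q-1)$ and $r(t)=q$, the lemma follows. ∎

We can now prove Theorem 9. Write $\Delta$ for the order-$\frac12$ divergence in its statement, and set

$$\eta=\frac1{2\beta-1},\qquad q=\frac\eta\varepsilon-1.$$

Since $\varepsilon\le2B/t$ and $t\ge16B\beta$, we have $q\ge t/(8B\beta)\ge2$. The Cauchy–Schwarz inequality gives

$$e^{-\Delta}\le\mathbb E_{P^{\mathrm{poi}(tn)}}\big[f_t^{-q}\big]\cdot\mathbb E_{P'^{\,\mathrm{poi}(tn)}}\big[f_t^{\,q}\big].$$

Apply Lemma 12 to $P$ with exponent $-q$, and to $P'$ with exponent $q$. As $1-\varepsilon(q+1)=1-\eta$ and $1+\varepsilon(q-1)\le1+\eta$,

$$\log\|f\|_{1-\eta,\tilde P_n}\le\log\|f\|_{1+\eta,\tilde P_n'}+\frac\Delta q.\tag{13}$$

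By adding a small constant to $f$ and taking a limit, (13) extends to all bounded positive $f$.

Let $L_T=\min(\tilde P_n/\tilde P_n',T)$, $f=L_T^{1/(2\eta)}$ and $\Lambda_T=\mathbb E_{\tilde P_n'}L_T^\beta$. Since $(1+\eta)/(2\eta)=\beta$,

$$\mathbb E_{\tilde P_n'}f^{1+\eta}=\Lambda_T,\qquad\mathbb E_{\tilde P_n}f^{1-\eta}=\mathbb E_{\tilde P_n}L_T^{\beta-1}\ge\Lambda_T.$$

Thus (13) gives $\frac{2\eta}{1-\eta^2}\log\Lambda_T\le\Delta/q$. Let $T\to\infty$ and use $\frac1{\beta-1}=\frac{2\eta}{1-\eta}$ to obtain

$$D_\beta(\tilde P_n\|\tilde P_n')\le\frac{(1+\eta)\Delta}q\le\frac{16B\beta}t\,\Delta.$$

Since $16B=c_0$, this proves Theorem 9. ∎

## V. Consequences

### A. Proof of Corollary 2

If $\overline R_m=O(m^\alpha)$ with $0<\alpha<\frac12$, then (2) gives $\hat R_n=O(n^\alpha)$. By (1), the upper growth exponent of $\overline R_n$ is at most $\frac13$. This proves (a).

It follows that in (b) and (c), either condition forces $f$ to have index at most $\frac13$. Potter's bound [23] then gives $f(sn)\le2s^{2/5}f(n)$ for all $s\ge1$ and all large $n$. The implications from $\overline R_n$ to $\hat R_n$ in (b)–(d) now follow by substitution in (2), with dominated convergence in case (c).

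For the converses, (2) implies that for each $J\ge1$,

$$\hat R_n\le4+(1-2^{-J})\,\overline R_{c4^Jn}+\sum_{j>J}2^{-j}\hat R_{c4^jn}.$$

In (b), the last sum is $O(2^{-J/5}f(n))$. A large fixed $J$ therefore gives $\overline R_{c4^Jn}=\Omega(f(n))$. In (c) and (d), take $J=1$. This gives $\overline R_{4cn}\ge(1-o(1))f(n)$ and $\overline R_{4cn}\ge d\log n-O(1)$, respectively. Monotonicity extends these bounds to all lengths, and $\overline R_n\le\hat R_n$ supplies the upper bounds. ∎

### B. Proofs of Theorem 3 and Corollary 4

**Lemma 13.** *Let $t\ge2c_0$. Suppose there are $M$ sources such that each $P$ in the class satisfies $D_{1/2}(P^{\mathrm{poi}(2tn)}\|P'^{\,\mathrm{poi}(2tn)})\le b$ for some $P'$ among them. Then*

$$\overline R_n\le\log M+\frac{2c_0b}t+H(\xi)+2.$$

*Proof:* Let $U$ be a finitely valued random source in the class, and let $\varphi\sim U^{\mathrm{poi}(2n)}$. Theorem 9 with $\beta=2$ gives $D(\tilde P_{2n}\|\tilde P_{2n}')\le2c_0b/t$. Comparison with the uniform mixture of the $M$ noisy-profile distributions yields

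$$I(U;\varphi+\xi)\le\log M+2c_0b/t.$$

Now $I(U;\varphi)\le I(U;\varphi+\xi)+H(\xi)$. Apply (5) and take the supremum over $U$. ∎

*Proof of Theorem 3:* Let $M=M_{4tn}$ and $b=2\log(8M)$. Suppose that $M+1$ sources in the class had pairwise order-$\frac12$ profile divergence greater than $b$ under $\mathrm{poi}(2tn)$ sampling. Maximum likelihood would identify each with error probability at most $Me^{-b/2}=\frac18$. A pattern of length $4tn$ supplies the required Poisson-length prefix except with probability at most $1/(2tn)\le\frac18$. This contradicts the definition of $M$.

A maximal separated set thus has at most $M$ members. Applying Lemma 13 to it gives the stated inequality.

Summing the probabilities of correct identification shows that $\frac34M_n\le e^{\hat R_n}$. Together with the stated inequality, this transfers the conditions in Corollary 2(b) and (c) to $\log M_n$. In case (c), let $t\to\infty$ after $n\to\infty$.

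Conversely, suppose $\log M_n$ satisfies one of these conditions. The stated inequality and (2) give the corresponding upper bound on $\hat R_n$, and $\frac34M_n\le e^{\hat R_n}$ gives the lower bound. ∎

*Proof of Corollary 4:* Let $h^2=\sum_a(\sqrt{P(a)}-\sqrt{P'(a)})^2$. Under $\mathrm{poi}(2tn)$ sampling, the labeled count vectors have order-$\frac12$ divergence $2tnh^2$, and passing to profiles cannot increase it. Lemma 13 with a cover of radius $n^{-1/2}$ gives $\overline R_n\le\frac d2\log n+O(1)$. Now apply (2). ∎

### C. Proof of Theorem 5

Let $b=n^{1/(\gamma+2)}$. By Corollary 2(b), it suffices to show that $\overline R_n=\Theta(b)$. We adapt the binning and perturbation arguments of [1], [7].

*Upper bound.* By (5), it suffices to prove $I_n^{\mathrm{poi}}(U)=O(b)$ uniformly over random sources $U$ in the class. Call $nP(a)$ the *rate* of the symbol $a$.

The symbols of rate less than $1$ generate a profile with $\mathbb E\varphi_k\le n/k!$. A nonnegative integer variable of mean $\mu$ has entropy $O(\min\{\sqrt\mu,\log(2+\mu)\})$. This part of the profile therefore has entropy $O(\log^2n)$.

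For each power of two $J$ with $1\le J\le\sqrt n$, let $x=J/b$. At most $N=\lceil bx^{-2/\gamma}\rceil$ rates lie in $[J^2,4J^2)$. Divide this interval into $L$ bins of width $w=3J^2/L$, and put $u=w^2/J^2$.

For each bin, record the number $m$ of rates in it. If $m\ge1$, cut the bin into $m$ equal parts, and record the left end $\lambda_0$ of the part containing the mean rate. There are at most $\binom{N+L}L^2$ possible records for this $J$.

Consider a bin with rates $\lambda_0+\delta_1,\ldots,\lambda_0+\delta_m$. Compare its counts, listed in random order, with $m$ independent Poisson variables of mean $\lambda_0$. Direct summation shows that the order-$2$ divergence is

$$\log\mathbb E_\pi\exp\Big(\frac1{\lambda_0}\sum_i\delta_i\delta_{\pi(i)}\Big),$$

where $\pi$ is a uniformly random permutation. The exponent has mean $(\sum_i\delta_i)^2/(m\lambda_0)\le u$, and a transposition changes it by at most $u$. Revealing $\pi$ one value at a time, the Azuma–Hoeffding bound shows that the divergence is at most $u+mu^2/2$.

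Now mix these reference distributions uniformly over all records. The contribution of $J$ to the resulting bound on mutual information is at most

$$2\log\binom{N+L}L+\min(N,L)\,u+Nu^2.$$

- If $x\ge1$, take $L=J$. Then $u=9$, and the contribution is $O(bx^{-2/\gamma}(1+\log x))$.
- If $x<1$, take $L=\lceil bx^{1/4}\rceil$. Then $u\le9x^{3/2}$ and $N\le2bx^{-2}$, and the contribution is $O(bx^{1/4}(1+\log(1/x)))$.

The sum over $J$ is $O(b)$.

*Lower bound.* For an integer $\ell\ge1$, a number $0<\varepsilon\le\frac14$ and signs $\sigma\in\{\pm1\}^\ell$, put $a=\frac18(2\ell)^{-\gamma}$ and

$$P_\sigma(i)=\frac{a(\ell+i+\varepsilon\sigma_i)}\ell,\qquad1\le i\le\ell.\tag{14}$$

Give the remaining mass to the symbol $0$. These sources belong to the class, and all of them order the symbols in the same way.

The empirical distribution of $n$ samples has expected squared Euclidean error at most $6a\ell/n$. Sorting does not increase this error, and the sorted empirical distribution is determined by the profile.

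Take $\varepsilon=\frac14$, and guess each $\sigma_i$ by comparing the corresponding sorted frequency with $a(\ell+i)/\ell$. Each wrong guess contributes at least $(a/4\ell)^2$ to the squared error. The expected number of wrong guesses is thus at most $96\ell^3/(an)$. This is at most $\ell/4$ when $\ell=\lfloor\kappa b\rfloor$, for a small enough $\kappa=\kappa(\gamma)>0$.

For uniform signs, the binary Fano inequality now shows that the profile carries $\Omega(\ell)$ nats about $\sigma$. Hence $\overline R_n=\Omega(b)$. ∎

### D. Proof of Proposition 6

Use (14) with $\gamma=1$ and $\varepsilon=\ell/\sqrt n$, so that $a=1/(16\ell)$. Let $P_\circ$ be the source obtained with $\varepsilon=0$. Then

$$v_\sigma:=n\chi^2(P_\sigma\|P_\circ)\le a\ell+2a^2\ell^2\le1.$$

Coding with $P_\circ$ gives $\overline R_m\le m/n$. Since the class has $2^\ell$ members, also $\overline R_m\le\ell$.

Let $E$ be the event that the $n$ samples have counts $0<x_1<\cdots<x_\ell<x_0$. Distinct count vectors in $E$ have distinct profiles. Writing $L_\sigma$ for the likelihood ratio of the counts under $P_\sigma$ and $P_\circ$, we get

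$$e^{\hat R_n}\ge\mathbb E_\circ\big[\mathbf 1_E\max_\sigma L_\sigma\big].$$

Keep $\ell$ fixed and let $n\to\infty$. Then the probability of $E$ under $P_\circ$ tends to one. By a second-order expansion and the central limit theorem, the variables $\log L_\sigma$ converge jointly in distribution to $a\sum_i\sigma_iW_i-v_\sigma/2$. Here the $W_i$ are centered jointly Gaussian variables with

$$\operatorname{Var}W_i=\frac1{P_\circ(i)}+\frac1{P_\circ(0)}\ge\frac1{2a}.$$

Fatou's lemma and Jensen's inequality give

$$\liminf_{n\to\infty}\hat R_n\ge a\sum_i\mathbb E|W_i|-\frac12\ge\ell\sqrt{\frac a\pi}-\frac12\ge\frac{\sqrt\ell}8-\frac12.$$

Finally, if $w_j=o(2^{-j})$, then $\sum_jw_j\min(c'4^j,\ell)=o(\sqrt\ell)$ for every fixed $c'$. No bound of the form (2) can hold with such weights. ∎

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *ISIT*, 2013.

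[2] Q. Xie and A. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[3] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] A. Orlitsky, N. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] G. Shamir, "Universal lossless compression with unknown alphabets—the average case," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] A. Garivier, "A lower-bound for the maximin redundancy in pattern coding," *Entropy*, vol. 11, 2009.

[7] J. Acharya, H. Das, and A. Orlitsky, "Tight bounds on profile redundancy and distinguishability," in *NIPS*, 2012.

[8] M. Opper and D. Haussler, "Worst case prediction over sequences under log loss," in *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

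[9] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, 2001.

[10] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[11] Y. Han and K. Shiragur, "On the competitive analysis and high accuracy optimality of profile maximum likelihood," arXiv:2004.03166, 2020.

[12] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] S. Bobkov and M. Ledoux, "On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures," *J. Funct. Anal.*, vol. 156, 1998.

[15] I. Nourdin, G. Peccati, and X. Yang, "Restricted hypercontractivity on the Poisson space," *Proc. Amer. Math. Soc.*, vol. 148, 2020.

[16] L. Wu, "A new modified logarithmic Sobolev inequality for Poisson point processes and several applications," *Probab. Theory Related Fields*, vol. 118, 2000.

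[17] J. Liu, R. van Handel, and S. Verdú, "Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity," in *ISIT*, 2017.

[18] A. T. Suresh, "Differentially private anonymized histograms," in *NeurIPS*, 2019.

[19] A. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *NeurIPS*, 2018.

[20] R. Zhou, C. Tian, and T. Liu, "Stochastic chaining and strengthened information-theoretic generalization bounds," in *ISIT*, 2022.

[21] Y. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[22] D. Haussler, "A general minimax result for relative entropy," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[23] N. Bingham, C. Goldie, and J. Teugels, *Regular Variation*. Cambridge Univ. Press, 1987.
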